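\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,mathpazo,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Obvious Manipulations of Stable Mechanisms:\\ Who May Know Whose Preferences?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matching markets with contracts in which both sides are strategic and each agent knows the preferences of an arbitrary set of other agents. Preferences are substitutable and satisfy the law of aggregate demand. Each doctor--hospital pair has at least one contract available and signs at most one. Quotas are public, and either all doctors have quota one or none does. We prove that a stable mechanism without obvious manipulations exists if and only if the pattern of knowledge avoids three explicit configurations. In one-to-one markets with at least two contracts per pair, the condition is just that no doctor and hospital know each other's preferences. We also characterize the patterns under which every stable mechanism is free of obvious manipulations. For one-to-one markets, we construct versions of the quantile stable mechanisms that avoid obvious manipulations whenever some stable mechanism does.

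\bigskip
\noindent\emph{JEL classification:} C78, D47, D82.

\bigskip
\noindent\emph{Keywords:} obvious manipulations, matching with contracts, stability, information, quantile stable mechanisms
\end{abstract}

\section{Introduction}

In a matching market with contracts, doctors and hospitals must determine who works where and on what terms. An allocation is \emph{stable} when nobody wishes to drop a contract and no doctor and hospital wish to sign a new one. Under substitutable preferences, each side has a best stable allocation, which is found by Deferred Acceptance (DA) with that side proposing \citep{gs62,roth84,hm05}. In one-to-one markets, the \emph{quantile stable allocations}, including the median, offer compromises between these two extremes \citep{ts98,cepy16,cepy21}.

Stability is at odds with incentives. No stable mechanism is strategy-proof for both sides \citep{roth82}. When hospitals have several positions, none is strategy-proof even for the hospitals alone \citep{roth85}. \citet{tm20} therefore ask only that no manipulation be \emph{obvious}, in the sense of improving the agent's worst or best possible outcome. They show that in school choice every stable mechanism passes this test for the students. Contracts change the picture. The doctor-proposing DA still passes the test for doctors, but the hospital-proposing DA does not \citep{apr25a,ampr26}. \citet{apr25b} show that the doctor-proposing DA is in fact the only quantile stable mechanism that passes it in every market.

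These results on obvious manipulations share one pattern of information: a doctor knows the preferences of all hospitals and of no other doctor, and hospitals are not strategic. The pattern matters. In the example of \citet{apr25b}, a doctor can safely refuse poor terms because she knows that the hospital will accept better ones. An equally well informed hospital could do the same against the doctor-proposing DA. Roth's theorems concern another pattern, because every manipulation is obvious to an agent who knows everybody's preferences. This raises a general question. \emph{Who may know whose preferences, if a stable mechanism is to have no obvious manipulation on either side?}

Our main theorem answers this question for every directed graph of knowledge. We assume substitutability and the law of aggregate demand, public quotas, and that each pair has at least one contract available and signs at most one. The theorem covers one-to-one markets, many-to-one markets with arbitrary hospital quotas, and many-to-many markets in which every doctor has a quota of at least two. There are exactly three obstructions. The first is a doctor and a hospital who know each other's preferences and have a choice of terms. The second is Roth's market with two doctors and two hospitals, when one member of each side knows enough about it. The third is a market of the same size, when a member with several positions knows enough about it. If none occurs, one stable mechanism is free of obvious manipulations for all agents at once.

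In one-to-one markets, therefore, Roth's impossibility needs a doctor and a hospital who know \emph{each other's} preferences. Any amount of one-way knowledge can be accommodated, together with complete knowledge of one's own side. For instance, the agents may report in any fixed order, with each one seeing all earlier reports. Compromise also remains possible. Whenever the obstructions are absent from a one-to-one market, every quantile stable mechanism avoids obvious manipulations if it is applied to suitably truncated preferences. A second theorem identifies, for arbitrary quotas, the graphs under which all stable mechanisms avoid obvious manipulations.

The main work is in the possibility result. We give each agent with one position a \emph{claim}, which reflects what the agent could secure by using its information. We show that the claims of a doctor and a hospital can conflict only through an obstruction, and that pairwise compatible claims can all be met by one stable allocation. Agents with several positions are then allowed to renegotiate terms with those whose preferences they know.

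The closest notion of informed manipulation is that of \citet{demoor26}, who study housing markets in which the agents are divided into groups and know the reports of their own group. Our definition extends theirs from partitions to directed graphs. \citet{hst25} measure how many reports an agent must know in order to manipulate a given mechanism without risk. Other approaches to limited information in matching use Bayesian incentives \citep{roth89,em07}, protective behavior \citep{bd95}, or regret \citep{fer20}.

Section \ref{sec:model} sets out the model. Section \ref{sec:results} states and proves the results.

\section{Model}\label{sec:model}

There are finite, disjoint sets $D$ of doctors and $H$ of hospitals, and $N=D\cup H$. The \textbf{counterparts} of an agent are the agents on the opposite side. Its \textbf{rivals} are the other agents on its own side. Each contract in the finite set $X$ has two parties, a doctor and a hospital. For $Y\subseteq X$, let $Y_i$ be the set of contracts in $Y$ that involve $i$. We abbreviate $Y\cup\{x\}$ and $Y\setminus\{x\}$ to $Y+x$ and $Y-x$.

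For counterparts $i$ and $j$, we assume that $X_{ij}=X_i\cap X_j$ is nonempty, although its contracts may be unacceptable. The pair is \textbf{flexible} if $|X_{ij}|\geq 2$. The classical model without contracts is the case in which no pair is flexible.

Agent $i$ has a public quota $c_i\geq1$. It is a \textbf{unit} agent if $c_i=1$ and a \textbf{large} agent otherwise. A market is \textbf{one-to-one} if all its agents are unit agents. A \textbf{bundle} for $i$ is a subset of $X_i$ with at most $c_i$ contracts, and at most one with each counterpart. A set $Y\subseteq X$ is an \textbf{allocation} if every $Y_i$ is a bundle.

A preference $P_i$ is a strict linear order on the bundles for $i$, with weak order $R_i$. Let $C_i(S)$ be the best bundle for $i$ contained in $S\subseteq X$. The domain $\mathcal P_i$ consists of the preferences that satisfy, for all $T\subseteq S$,
\[
C_i(S)\cap T\subseteq C_i(T)\qquad\text{and}\qquad |C_i(T)|\leq|C_i(S)|.
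\]
These conditions are \textbf{substitutability} and the \textbf{law of aggregate demand}. They hold automatically for unit agents. We write $\mathcal P=\prod_{i\in N}\mathcal P_i$. We use two standard properties freely: $C_i(S)\subseteq T\subseteq S$ implies $C_i(T)=C_i(S)$, and $C_i(S\cup T)=C_i(C_i(S)\cup T)$ (path independence).

Agent $i$ \textbf{wants} $x$ at $Y$ if $x\in C_i(Y+x)$. An allocation $Y$ is \textbf{individually rational} if $C_i(Y)=Y_i$ for all $i$. A contract outside $Y$ \textbf{blocks} $Y$ if both its parties want it at $Y$. An individually rational allocation that no contract blocks is \textbf{stable}, and $\mathcal S(P)$ is the set of stable allocations at $P$. By substitutability, if $C_i(Y)=Y_i$, then
\begin{equation}\label{eq:reject}
i\text{ wants no contract of }S\setminus Y\text{ at }Y\quad\Longrightarrow\quad C_i(Y\cup S)=Y_i .
\end{equation}

An agent is \textbf{absent} if it ranks $\emptyset$ first. We need three known facts.
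\begin{itemize}
\item[(F1)] $\mathcal S(P)$ contains a doctor-optimal allocation, which all doctors weakly prefer to every stable allocation, and likewise a hospital-optimal one \citep{roth84,hk17}.
\item[(F2)] Each agent signs the same number of contracts in all allocations in $\mathcal S(P)$ \citep{fle03,hk17}.
\item[(F3)] Let $A$ be a subset of one side, and let $Y$ be stable at the profile obtained from $P$ by making the members of $A$ absent. Then some $Z\in\mathcal S(P)$ satisfies $Z_k\,R_k\,Y_k$ for every $k$ on the opposite side, and $Y_k\,R_k\,Z_k$ for every $k\notin A$ on the side of $A$ \citep[see][]{cy17}.\footnote{For completeness, suppose $A\subseteq D$, and let $C_D$ and $C_H$ be the unions of the choices of each side under $P$. Let $T^0$ consist of the contracts outside $Y$ that a doctor outside $A$ wants at $Y$. Put $O^s=C_D(X\setminus T^s)$ and $T^{s+1}=(T^s\cup O^s)\setminus C_H(T^s\cup O^s)$. By \eqref{eq:reject}, $O^0_d=Y_d$ for $d\notin A$ and $C_H(T^0\cup Y)=Y$. Substitutability then implies that $T^s$ and $T^s\cup O^s$ increase with $s$. At the limit, $Z=C_D(X\setminus T)=C_H(T\cup Z)$ is stable. The comparisons follow from $Y\subseteq T\cup Z$ and $Z\subseteq X\setminus T^0$.}
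\end{itemize}

A \textbf{mechanism} $\phi$ assigns an allocation $\phi(P)$ to each $P\in\mathcal P$, and $\phi_i(P)$ is the bundle of $i$. It is \textbf{stable} if $\phi(P)\in\mathcal S(P)$ for all $P$. In a one-to-one market, the \textbf{$q$-quantile stable mechanism} $\phi^q$, for $q\in[0,1]$, gives each doctor her $\max\{1,\lceil q|\mathcal S(P)|\rceil\}$-th best stable outcome, counted with multiplicity. The resulting allocation is stable \citep{cepy16}.

A \textbf{knowledge graph} is a family $K=(K_i)_{i\in N}$ with $i\in K_i\subseteq N$. We say that $i$ \textbf{knows} $k$ if $k\in K_i$, meaning that $i$ knows the preference that $k$ reports. The profiles that $i$ considers possible at $P$ are
\[
I_i(P)=\{Q\in\mathcal P: Q_k=P_k\text{ for all }k\in K_i\}.
\]
The \textbf{option set} of a report $P_i'$ is $O_i^\phi(P_i'\mid P)=\{\phi_i(P_i',Q_{-i}):Q\in I_i(P)\}$.

\begin{definition}
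A report $P_i'\in\mathcal P_i$ is an \textbf{obvious manipulation} of $\phi$ at $P$ if
\[
\min O_i^\phi(P_i'\mid P)\ P_i\ \min O_i^\phi(P_i\mid P)
\quad\text{or}\quad
\max O_i^\phi(P_i'\mid P)\ P_i\ \max O_i^\phi(P_i\mid P),
\]
where minima and maxima are taken according to $P_i$. The mechanism is \textbf{not obviously manipulable under $K$} ($K$-NOM) if no agent has an obvious manipulation at any profile.
\end{definition}

For an agent with $K_i=\{i\}$, this is the condition of \citet{tm20}. For a doctor with $K_d=H\cup\{d\}$, it is the condition of \citet{apr25b}, imposed for every profile of the hospitals. For an agent with $K_i=N$, it is strategy-proofness. The mechanism may depend on $K$. An upper bound on $K$ is enough for the designer, because the option sets under less knowledge are unions of the option sets under more.

\section{Results}\label{sec:results}

A \textbf{square} is a set of two doctors and two hospitals. Let $n_j$ be the number of counterparts that $j$ knows in the whole market.

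\begin{definition}
Let $j$ be a member of a square, and let $j'$ be its rival there. Agent $j$ \textbf{knows} the square if it knows all four members. It \textbf{sees} the square if it knows the square, or if it knows both its counterparts there, forms a flexible pair with at least one of them, and $n_j>c_{j'}$.
\end{definition}

In the second alternative, a quota replaces knowledge of a preference: whatever $j'$ reports, it cannot sign all the counterparts that $j$ knows.

\begin{theorem}\label{thm:main}
Suppose that either all doctors are unit agents or none is. A stable $K$-NOM mechanism exists if and only if none of the following occurs:
\begin{itemize}
\item[\textup{(A)}] the two members of a flexible pair know each other;
\item[\textup{(B)}] a square is known by one of its members and seen by a member on the opposite side;
\item[\textup{(C)}] a square is seen by a large member.
\end{itemize}
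The ``if'' part holds for arbitrary quotas.
\end{theorem}

In the most familiar markets, the conditions simplify as follows.

\begin{corollary}\label{cor:cases}
A stable $K$-NOM mechanism exists
\begin{itemize}
\item[\textup{(i)}] in a one-to-one market in which all pairs are flexible, if and only if no doctor and hospital know each other;
\item[\textup{(ii)}] in a one-to-one market without contracts, if and only if no square is known by both a doctor and a hospital in it;
\item[\textup{(iii)}] in a market with unit doctors and $c_h\geq|D|\geq2$ for all $h\in H$, if and only if no flexible pair know each other and no hospital knows two doctors and another hospital.
\end{itemize}
\end{corollary}

We prove necessity in Section \ref{sec:nec} and sufficiency in Sections \ref{sec:claims}--\ref{sec:large}.

\subsection{The three obstructions}\label{sec:nec}

The example for (A) is a two-sided version of the one in \citet{apr25b}. When the square is known, the examples for (B) and (C) are versions of classical ones \citep{roth82,roth85,son97}.

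We describe a preference by a list of contracts and a capacity no larger than the quota. The listed contracts have values $1,2,4,\dots$, starting from the bottom. Bundles of listed contracts within the capacity are ranked by total value, and all other bundles are ranked below $\emptyset$. The agent thus keeps its best available listed contract with each counterpart, and takes the best of these up to its capacity. Such a preference belongs to the domain.

\begin{proof}[Proof of Theorem \ref{thm:main}, necessity]
Let $\phi$ be stable. Agents who are not mentioned below are absent.

\emph{Obstruction (A).} Take distinct $x,y\in X_{ij}$. Let $i$ list $x,y$ and let $j$ list $y,x$. The stable allocations are $\{x\}$ and $\{y\}$. If $i$ knows $j$, then listing only $x$ yields $x$ at every profile that $i$ considers possible. The same holds for $j$ and $y$. So one of the two has an obvious manipulation, whichever allocation $\phi$ selects.

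\emph{A profile for (B) and (C).} Let $j$ see a square $\{j,j',k_0,k_1\}$, where $j'$ is its rival. If $j$ knows the square, put $m=1$ and omit the contract $x$ below. Otherwise put $m=c_{j'}$, label the counterparts so that $j$ and $k_0$ form a flexible pair, and choose further counterparts $k_2,\dots,k_m$ known to $j$. Choose distinct $x,y\in X_{jk_0}$ and $v\in X_{j'k_0}$. For $1\leq s\leq m$, choose $u_s\in X_{jk_s}$ and $w_s\in X_{j'k_s}$. Define $P$ by
\[
\begin{array}{lll}
\text{agent}&\text{list}&\text{capacity}\\ \hline
j & u_1,\dots,u_m,\ x,\ y & 1\text{ or }2\\
j' & w_m,\dots,w_2,\ v,\ w_1 & m\\
k_0 & y,\ v,\ x & 1\\
k_s\ (1\leq s\leq m) & w_s,\ u_s & 1
\end{array}
\]
Every allocation in $\mathcal S(P)$ contains $w_2,\dots,w_m$, which both parties always want. It also contains $y$ or $v$, since otherwise $v$ blocks.

Suppose that $j$ drops $y$ from its list, and is unmatched at some profile that it considers possible. Each $k_s$ with $s\geq1$ then holds $w_s$, or $u_s$ would block. Also $k_0$ holds $v$, or $x$ would block (if $j$ knows the square, $v$ itself would block). So $j'$ holds $m+1$ contracts, which is impossible. Dropping $y$ therefore guarantees $j$ a bundle better than $\{y\}$. Hence
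\begin{equation}\label{eq:drop}
\text{if }\phi_j(P)=\{y\},\text{ then $j$ has an obvious manipulation at }P.
\end{equation}

\emph{Obstruction (C).} Let $j$ be large, give it capacity $2$, and let $Y=\phi(P)$. By the description of $\mathcal S(P)$ above, $Y_j\subseteq\{u_1,y\}$. Both parties thus want $y$, so $y\in Y$ and $v\notin Y$. Then both parties want $w_1$, so $w_1\in Y$. Therefore $Y_j=\{y\}$, and \eqref{eq:drop} applies.

\emph{Obstruction (B).} Let $i$ know the square and let its counterpart $j$ see it. We may assume that (A) and (C) do not occur. Then $i$ and $j$ are unit agents, so all doctors are unit agents. Moreover, $i$ and $j$ do not form a flexible pair, so we can take $k_1=i$. If $m\geq2$, then $j'$ is a hospital and $k_2,\dots,k_m$ are unit doctors. Give $j$ capacity $1$.

If $y\in\phi(P)$, apply \eqref{eq:drop}. Otherwise $j'$ holds $v,w_2,\dots,w_m$, and $i$ does not get its first choice $w_1$. Let $i$ list only $w_1$, and suppose that $w_1$ is not signed at some profile that $i$ considers possible. Then $j'$ does not want $w_1$, so it holds $v,w_2,\dots,w_m$. None of $k_0,\dots,k_m$ then signs with $j$. So $j$ is unmatched and $y$ blocks, a contradiction. Listing only $w_1$ is thus an obvious manipulation.
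\end{proof}

\subsection{Claims of unit agents}\label{sec:claims}

From now on quotas are arbitrary. For a unit agent $i$, let $b_i(P)$ be its best bundle among the allocations in $\mathcal S(P)$. To \textbf{truncate} $P_i$ at an acceptable contract $x$ is to move $\emptyset$ up to the position just below $\{x\}$. The next lemma collects standard truncation arguments \citep[cf.][]{gsot85}.

\begin{lemma}\label{lem:trunc}
\textup{(i)} Let $P'$ be obtained from $P$ by truncating the preferences of some unit agents. Suppose that some allocation in $\mathcal S(P)$ gives each of them at least its truncation point. Then $\mathcal S(P')$ is exactly the set of such allocations.

\textup{(ii)} If $i$ is a unit agent and $Y\in\mathcal S(P_i',P_{-i})$, then $b_i(P)\,R_i\,Y_i$.
\end{lemma}

\begin{proof}
(i) Every such allocation is stable at $P'$. By (F2), the truncating agents are matched in every $Z\in\mathcal S(P')$. They therefore want the same contracts at $Z$ under $P$ and $P'$, so $Z\in\mathcal S(P)$.

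(ii) Suppose that $Y_i=\{x\}\,P_i\,b_i(P)$. Let $Z$ be stable when $P_i$ is truncated at $x$. Then $Z_i=\emptyset$, since otherwise $Z\in\mathcal S(P)$ and $Z_i\,P_i\,b_i(P)$. Both $Y$ and $Z$ are stable when $i$ lists only $x$, contradicting (F2).
\end{proof}

A preference of $k$ is \textbf{fixed on} a bundle $B$ if $C_k(S)=S\cap B$ for all $S$. Such preferences exist in $\mathcal P_k$. To fix $k$ on an allocation $Y$ is to give it a preference fixed on $Y_k$. If $Y$ was stable, it remains stable. This device is also used by \citet{apr25a}.

Agent $k$ is \textbf{settled} at $P$ if its preference is fixed on the bundle it receives in some stable allocation. By (F2), it then receives that bundle in all stable allocations. The profile $P$ is \textbf{quiet} for $i$ if all agents outside $K_i$ are settled at $P$. Let $P[i,Y]\in I_i(P)$ be obtained from $P$ by fixing all agents outside $K_i$ on $Y$. If $Y\in\mathcal S(P)$, then $P[i,Y]$ is quiet for $i$.

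For a unit agent $i$, define the \textbf{guarantee} $g_i$ and the \textbf{claim} $t_i$ by
\[
g_i(P)=\min\{b_i(Q):Q\in I_i(P)\},\qquad
t_i(P)=\begin{cases}b_i(P)&\text{if $P$ is quiet for }i,\\ g_i(P)&\text{otherwise.}\end{cases}
\]
An allocation $Y$ \textbf{meets} the claim if $Y_i\,R_i\,t_i(P)$. Clearly $b_i(P)\,R_i\,t_i(P)\,R_i\,g_i(P)$. Moreover,
\begin{equation}\label{eq:freeze}
b_i(P[i,Y])\ R_i\ t_i(P)\qquad\text{for every }Y\in\mathcal S(P).
\end{equation}
Indeed, if $P$ is quiet for $i$, then $P[i,Y]$ and $P$ induce the same choices. Otherwise \eqref{eq:freeze} follows from the definition of $g_i$.

\begin{lemma}\label{lem:unit}
Let $\phi$ be stable and let $i$ be a unit agent. If $\phi$ meets the claim of $i$ at every profile, then $i$ has no obvious manipulation. Conversely, if $i$ has no obvious manipulation, then $\phi_i(P)\,R_i\,g_i(P)$ for all $P$.
\end{lemma}

\begin{proof}
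Suppose that the claims are met, and fix $P$. The guarantee is constant on $I_i(P)$, so the worst truthful outcome is at least $g_i(P)$. At a profile attaining the minimum that defines $g_i(P)$, no report yields more than $g_i(P)$, by Lemma \ref{lem:trunc}(ii). So no report improves the worst case.

Next, take $Q\in I_i(P)$ and $Z\in\mathcal S(Q)$ with $Z_i=b_i(Q)$. Against $Q_{-i}$, no report yields more than $Z_i$. The profile $Q[i,Z]\in I_i(P)$ is quiet for $i$, and $Z$ is stable there. Truth-telling at this profile thus yields at least $Z_i$. So no report improves the best case.

For the converse, we may assume that $g_i(P)\neq\emptyset$. By Lemma \ref{lem:trunc}(i), truncating at $g_i(P)$ yields at least $g_i(P)$ throughout $I_i(P)$. Truth-telling must do so as well.
\end{proof}

\subsection{Meeting all claims}

We first show when the terms of one pair can be changed without disturbing anybody else.

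\begin{lemma}\label{lem:reneg}
Let $Y\in\mathcal S(P)$, and let $j$ and $k$ be counterparts. Let $F$ be the set of contracts in $X_k\setminus X_j$ that their other party wants at $Y$. Suppose that $j$ wants $x\in X_{jk}\setminus Y$ at $Y$, and that $x\in C_k(F+x)$. Then $Y$ contains some $y\in X_{jk}$, and there is $x'\in X_{jk}$ such that
\[
\{x'\}\,P_j\,\{y\},\qquad \{x'\}\,R_k\,\{x\},\qquad Y-y+x'\in\mathcal S(P).
\]
\end{lemma}

\begin{proof}
We have $Y_k\setminus X_j\subseteq F$. If $Y$ contained no contract of $X_{jk}$, then $k$ would want $x$ at $Y$, and $x$ would block. So $y$ exists.

Let $V\ni x$ be the set of contracts in $X_{jk}\setminus Y$ that $j$ wants at $Y$. By stability and \eqref{eq:reject}, $C_k((F\cup V)+y)=Y_k$. Put $B=C_k(F\cup V)$. Substitutability gives $Y_k-y\subseteq B$, and the law of aggregate demand gives $|B|\leq|Y_k|$. Also $B$ meets $V$, since $B\subseteq F$ would imply $B=C_k(F+x)\ni x$. Hence $B=Y_k-y+x'$ for some $x'\in V$.

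The bundle $C_j(Y+x')$ contains $x'$, so it does not contain $y$. By the law of aggregate demand, it equals $Y_j-y+x'$. Thus $Y'=Y-y+x'$ is individually rational. Substitutability gives $C_j(\{x',y\})=C_k(\{x',x\})=\{x'\}$, which proves the two comparisons.

Suppose that $z$ blocks $Y'$. If $z$ involves $j$, path independence gives $z\in C_j(Y+x'+z)$, so $z\neq y$ and $j$ wants $z$ at $Y$. In every case, then, $z\notin Y$ and each party to $z$ other than $k$ wants it at $Y$. Since $Y$ is stable, $z$ involves $k$, and hence $z\in F\cup V$. But then $C_k(B+z)=B$, so $k$ does not want $z$ at $Y'$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:pair}
Suppose that \textup{(A)} and \textup{(B)} do not occur, and let $i$ and $j$ be unit counterparts. At every $P$, some stable allocation meets both their claims.
\end{lemma}

\begin{proof}
If one claim is $\emptyset$, take a stable allocation that is best for the other agent. So assume that both claims are nonempty. For a profile $Q$ with $Q_j=P_j$, let $Q^j$ be obtained by truncating $j$'s preference at $t_j(P)$. By Lemma \ref{lem:trunc}(i), $\mathcal S(P^j)$ is the set of allocations in $\mathcal S(P)$ that meet $j$'s claim.

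\medskip
\noindent\emph{Case 1: one of the two does not know the other.} Say $j\notin K_i$. If $P$ is quiet for $i$, then $j$ is settled, and a stable allocation that is best for $i$ meets both claims. Otherwise $t_i(P)=g_i(P)$. Since $P^j\in I_i(P)$, some allocation in $\mathcal S(P^j)$ gives $i$ at least $g_i(P)$.

\medskip
In the remaining cases $i$ and $j$ know each other, so $|X_{ij}|=1$ because (A) does not occur. Because (B) does not occur, $K_i\cap K_j$ cannot contain both a rival of $i$ and a rival of $j$. Exchanging names if needed, we assume that \emph{no rival of $j$ is known to both}.

\medskip
\noindent\emph{Case 2: $P$ is quiet for $j$.} Let $Y\in\mathcal S(P)$ be best for $j$. Each rival of $j$ is unknown to $i$ or to $j$, so it is settled at $P[i,Y]$. Every $Z\in\mathcal S(P[i,Y])$ therefore agrees with $Y$ outside $X_j$. Since $|Z_i|=|Y_i|$ and $|X_{ij}|=1$, we get $Z_i=Y_i$. By \eqref{eq:freeze}, $Y$ meets $i$'s claim too.

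\medskip
\noindent\emph{Case 3: $P$ is not quiet for $j$.} Now $t_j(P)=g_j(P)$, so Lemma \ref{lem:trunc}(i) gives
\begin{equation}\label{eq:secure}
j\text{ is matched in every allocation in }\mathcal S(Q^j),\text{ for every }Q\in I_j(P).
\end{equation}
Let $U=\{x\in X_j:\{x\}\,R_j\,t_j(P)\}$. Let $E$ be the set of rivals of $j$ that $i$ knows, and let $A$ be the set of the remaining rivals of $j$. Agent $j$ knows no member of $E$. Let $G$ be the set of agents in $K_i\cap K_j$ that form a flexible pair with $j$, and note that $i\notin G$. If $k\in G$ and $e\in E$, then $i$ knows the square $\{i,k,j,e\}$, so $j$ does not see it. Hence
\begin{equation}\label{eq:quota}
G\neq\emptyset\quad\Longrightarrow\quad n_j\leq c_e\ \text{ for all }e\in E.
\end{equation}

We define $\bar P\in I_i(P)$ as follows. If $P$ is quiet for $i$, let $\bar P=P$. Otherwise make the members of $A$ absent, and let every counterpart of $j$ outside $K_i$ \emph{discard} the contracts in $X_j\setminus U$, by moving all bundles that contain one of them below $\emptyset$. Discarding keeps a preference in the domain. It does not affect the stable set once $j$ has truncated, since $j$ then rejects those contracts anyway.

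In either case, some allocation in $\mathcal S(\bar P)$ gives $i$ at least $t_i(P)$. Let $Y$ be best for $j$ among these allocations. In either case, each $a\in A$ is fixed on $Y_a$ at $\bar P$.

Suppose that $j$ holds a contract of $U$ at $Y$. If $P$ is quiet for $i$, we are done. Otherwise $Y$ is stable at $P^j$ with the members of $A$ absent. By (F3), some allocation in $\mathcal S(P^j)$ gives $i$ at least $Y_i$, and we are done again.

It remains to exclude the possibility that $j$ holds no contract of $U$. In that event $j$ wants every contract of $U$ at $Y$. We will contradict \eqref{eq:secure}. Let $k$ be the agent with whom $j$ signs at $Y$, if there is one. The set
\[
M=\bigcup_{e\in E}X_e\ \cup\ \bigcup_{a\in A}Y_a
\]
contains every contract that a rival of $j$ wants at $Y$ under $\bar P$. Define $W$ by giving each counterpart $l$ of $j$ the bundle
\[
W_l=\begin{cases}
\emptyset&\text{if }l\notin K_j,\\
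C_k(M)&\text{if }l=k\in G,\\
Y_l\setminus X_j&\text{otherwise.}
\end{cases}
\]
Then $W_j=\emptyset$, and $W_a\subseteq Y_a$ for $a\in A$. If $k\in G$, the quotas of the members of $E$ are respected by \eqref{eq:quota}. Otherwise $W\subseteq Y$. So $W$ is an allocation.

Let $\bar Q=\bar P[j,W]$. We show that $W\in\mathcal S(\bar Q^j)$. Individual rationality follows from substitutability. Suppose that $z$ blocks $W$. Agents outside $K_j$ are fixed on $W$, so both parties to $z$ are in $K_j$. One of them is therefore $j$ or a member of $A$.

If $z$ involves $a\in A$, then $z\in Y_a\setminus W$. Its other party must then be $k$, with $k\in G$. But $z\in M\setminus C_k(M)$, so $k$ does not want $z$ at $W$.

Hence $z\in U\cap X_{jl}$ for some $l\in K_j$. If $j$ does not sign with $l$ at $Y$, then $W_l=Y_l$ and $z$ blocks $Y$ at $\bar P$. So $l=k$. The contract of $j$ in $Y$ is outside $U$, so $j$ and $k$ form a flexible pair. If $k\notin K_i$, then either $k$ is fixed on $Y_k$ and does not want $z$, or $k$ has discarded its contract with $j$ in $Y$. Both are impossible, so $k\in G$. Now $z\in C_k(W_k+z)=C_k(M+z)$. By substitutability, Lemma \ref{lem:reneg} applies to $Y$ and $z$ at $\bar P$. It gives an allocation in $\mathcal S(\bar P)$ that is better than $Y$ for $j$ and, since $k\neq i$, the same for $i$. This contradicts the choice of $Y$.

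Thus $W\in\mathcal S(\bar Q^j)$, and $j$ is unmatched in $W$. If $P$ is quiet for $i$, then $\bar Q\in I_j(P)$, contradicting \eqref{eq:secure}. Otherwise let $Q=P[j,W]\in I_j(P)$. Then $W$ is stable at $Q^j$ with the members of $A\cap K_j$ absent. By (F3), $j$ is unmatched in some allocation in $\mathcal S(Q^j)$, which again contradicts \eqref{eq:secure}.
\end{proof}

\begin{definition}
Let $\mathcal S^*(P)$ be the set of stable allocations that meet the claims of all unit agents. An allocation $Y\in\mathcal S^*(P)$ is \textbf{admissible} if there are no large agent $i$, counterpart $k\in K_i$, and contracts $y\in Y\cap X_{ik}$ and $x'\in X_{ik}$ such that $\{x'\}\,P_i\,\{y\}$ and $Y-y+x'\in\mathcal S^*(P)$.
\end{definition}

\begin{lemma}\label{lem:exist}
If \textup{(A)} and \textup{(B)} do not occur, every profile has an admissible allocation.
\end{lemma}

\begin{proof}
Let $D'$ and $H'$ be the sets of unit doctors and unit hospitals with nonempty claims at $P$. Fix $d\in D'$ and truncate her preference at her claim. By Lemmas \ref{lem:trunc}(i) and \ref{lem:pair}, the hospital-optimal stable allocation of the resulting profile is stable at $P$, and it meets the claims of $d$ and of all members of $H'$.

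Now truncate, instead, the preferences of all members of $H'$ at their claims. The hospital-optimal allocation in $\mathcal S(P)$ meets these claims, so by Lemma \ref{lem:trunc}(i) the new stable set consists of all allocations in $\mathcal S(P)$ that meet them. By the first paragraph, its doctor-optimal element meets the claim of every $d\in D'$. Hence $\mathcal S^*(P)\neq\emptyset$.

Start from any element of $\mathcal S^*(P)$, and carry out replacements of the kind described in the definition while one is available. Because (A) does not occur, at most one member of each flexible pair can initiate them. The contract of each pair can thus move only upward in one fixed ranking, so the process ends.
\end{proof}

\subsection{Large agents}\label{sec:large}

\begin{lemma}\label{lem:large}
Suppose that \textup{(A)} and \textup{(C)} do not occur, and that $\phi(P)$ is admissible for every $P$. Then no large agent has an obvious manipulation.
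\end{lemma}

\begin{proof}
Let $i$ be large. It knows no square of which it is a member, so it knows no rival or at most one counterpart. For a counterpart $k$, let $L_k(P)$ be the set of contracts in $X_k\setminus X_i$ that their other party wants at some allocation in $\bigcup_{P_i'}\mathcal S(P_i',P_{-i})$. Call $x\in X_{ik}$ \emph{safe} at $P$ if $x\in C_k(L_k(P)+x)$.

\medskip
\noindent\emph{Step 1. Let $Y=\phi(P)$ and $k\in K_i$. If $x\in X_{ik}\setminus Y$ is safe at $P$, then $i$ does not want $x$ at $Y$.}

Otherwise Lemma \ref{lem:reneg} applies with $j=i$, because $F\subseteq L_k(P)$. It gives a stable allocation $Y'=Y-y+x'$ with $\{x'\}\,P_i\,\{y\}$ and $\{x'\}\,R_k\,\{x\}$. The only claim that $Y'$ might violate is that of $k$, if $k$ is a unit agent. Suppose that it is. The pair is flexible, so $k$ does not know $i$. Agent $i$ is not settled, since it wants a contract outside $Y$. Hence $t_k(P)=g_k(P)$. Let $Q\in I_k(P)$ be obtained from $P$ by making $i$ absent. Then $b_k(Q)\subseteq L_k(P)$, and safety gives
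\[
\{x'\}\ R_k\ \{x\}\ P_k\ b_k(Q)\ R_k\ g_k(P).
\]
So $Y'\in\mathcal S^*(P)$ in every case, contradicting admissibility.

\medskip
\noindent\emph{Step 2. Let $Z$ be stable at some profile, let $x\in Z\cap X_{ik}$, and let $L\subseteq X_k\setminus X_i$. Suppose that the other party to each $z\in L$ either signs with $k$ at $Z$ or wants $z$ at $Z$. Then $x\in C_k(L+x)$.}

Let $B=C_k(Z\cup L)$. If $z\in B\setminus Z$, then $k$ wants $z$ at $Z$. The other party does not, so it signs with $k$ at $Z$. Thus $B$ involves only counterparts that sign with $k$ at $Z$. Since $|B|\geq|Z_k|$, it contains a contract with each of them. Its contract with $i$ can only be $x$, and substitutability gives the assertion.

\medskip
\noindent\emph{Step 3. No report improves the best case.}

Take any $P$ and $P_i'$, and put $Z=\phi(P_i',P_{-i})$, $Q=P[i,Z]$ and $Y=\phi(Q)$. Since $Q\in I_i(P)$, it suffices to show that $Y_i\,R_i\,Z_i$. By \eqref{eq:reject}, this holds if $i$ wants no $x\in Z_i\setminus Y$ at $Y$. Let $k$ be the other party to such an $x$. If $k\notin K_i$, then $k$ always wants $x$ under $Q$, and the stability of $Y$ gives the conclusion.

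If $k\in K_i$, we show that $x$ is safe at $Q$, so that Step 1 applies. Note that $Z\in\mathcal S(P_i',Q_{-i})$. Take $z\in L_k(Q)$ whose other party $r$ does not sign with $k$ at $Z$. Agent $r$ wants $z$ at some $Z'\in\mathcal S(P_i'',Q_{-i})$. As $z\notin Z$, agent $r$ is not fixed on $Z$, so $r\in K_i$. Hence $k$ is the only counterpart that $i$ knows. Every contract in $Z_r$ is then with an agent who is fixed on $Z$ and always wants it. The stability of $Z'$ and \eqref{eq:reject} give $C_r(Z'\cup Z)=Z_r'$. By path independence, $z\in C_r((Z'\cup Z)+z)$, so $r$ wants $z$ at $Z$. Step 2 now shows that $x$ is safe at $Q$.

\medskip
\noindent\emph{Step 4. No report improves the worst case.}

Take any $P$, and put $Y=\phi(P)$. We find $Q\in I_i(P)$ such that, for every $P_i'$ and every $Z\in\mathcal S(P_i',Q_{-i})$, agent $i$ (with preference $P_i$) wants no $x\in Z_i\setminus Y$ at $Y$. By \eqref{eq:reject}, this gives $Y_i\,R_i\,Z_i$, as required.

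Suppose first that $n_i\leq1$. Obtain $Q$ from $P$ by making all counterparts outside $K_i$ absent. Any $x\in Z_i\setminus Y$ is then with the known counterpart $k$. By substitutability, each $z\in L_k(P)$ is acceptable on its own to its other party. That party either signs with $k$ at $Z$, or signs nothing and so wants $z$ at $Z$. By Step 2, $x$ is safe at $P$, and Step 1 applies.

Suppose next that $n_i\geq2$, so that $i$ knows no rival. For each counterpart $k$, put
\[
W_k=\begin{cases}
\emptyset&\text{if }k\notin K_i,\\
C_k(X\setminus X_i)&\text{if }k\in K_i\text{ and }|X_{ik}|\geq2,\\
Y_k\setminus X_i&\text{if }k\in K_i\text{ and }|X_{ik}|=1.
\end{cases}
\]
If the second line is never used, then $W\subseteq Y$. If it is used, then $n_i\leq c_r$ for every rival $r$, because (C) does not occur. So $W$ is an allocation. Let $Q=P[i,W]$. Any $x\in Z_i\setminus Y$ is with some $k\in K_i$. Under $Q$, each contract of $W_k$ is always wanted by its other party, so Step 2 gives $x\in C_k(W_k+x)$. If $|X_{ik}|\geq2$, path independence gives $x\in C_k((X\setminus X_i)+x)$. Then $x$ is safe at $P$, and Step 1 applies. If $|X_{ik}|=1$, then $W_k=Y_k$ because $x\notin Y$. So $k$ wants $x$ at $Y$, and by stability $i$ does not.
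\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, sufficiency]
By Lemma \ref{lem:exist}, we can select an admissible allocation at each profile. Every such selection is stable, and it is $K$-NOM by Lemmas \ref{lem:unit} and \ref{lem:large}.
\end{proof}

\subsection{The scope for compromise}

We now ask how much freedom the designer retains. The next theorem identifies the graphs under which the choice among stable allocations is unrestricted.

\begin{theorem}\label{thm:all}
For arbitrary quotas, every stable mechanism is $K$-NOM if and only if no agent knows a counterpart with whom it forms a flexible pair, and no agent knows a square of which it is a member.
\end{theorem}

\begin{proof}
If $i$ knows such a counterpart $j$, take the profile used for (A) in Section \ref{sec:nec}. Agent $i$ can obviously manipulate any stable mechanism that selects $\{y\}$ there. If $j$ knows a square, take the tabulated profile with $m=1$ and capacity $1$ for $j$. The allocation $\{y,w_1\}$ is stable, and \eqref{eq:drop} applies to any stable mechanism that selects it.

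Conversely, the two conditions rule out (A), (B) and (C), and they make every element of $\mathcal S^*(P)$ admissible. It thus suffices to show that each $Y\in\mathcal S(P)$ meets the claim of each unit agent $i$. By \eqref{eq:freeze}, it is enough that $Z_i=Y_i$ for all $Z\in\mathcal S(P[i,Y])$.

Direct the contracts in $Y\setminus Z$ from doctor to hospital, and those in $Z\setminus Y$ from hospital to doctor. By (F2), each agent has equal indegree and outdegree. If $Z_i\neq Y_i$, then $i$ lies on a simple directed cycle. No agent on the cycle is settled at $P[i,Y]$, so $i$ knows them all. A cycle of length two gives a known counterpart that forms a flexible pair with $i$. A longer cycle gives a known square containing $i$. Both are excluded.
\end{proof}

Theorem \ref{thm:all} explains why contracts matter. The choice among stable allocations is restricted exactly when some agent knows everybody on a cycle of contracts through itself. Without contracts, such a cycle must include a rival. A flexible pair is a cycle of length two, so knowledge of one counterpart is enough.

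For the quantile stable mechanisms we obtain the following. Let $P^*$ be obtained from $P$ by truncating the preference of every agent with a nonempty claim at that claim.

\begin{corollary}\label{cor:quantile}
Consider a one-to-one market.
\begin{itemize}
\item[\textup{(i)}] Suppose that $1<\lceil mq\rceil<m$ and that every pair has at least $m$ contracts. Then $\phi^q$ is $K$-NOM if and only if no agent knows a counterpart.
\item[\textup{(ii)}] Suppose that some stable $K$-NOM mechanism exists. Then $P\mapsto\phi^q(P^*)$ is stable and $K$-NOM for every $q\in[0,1]$. Moreover, if every agent has at least two acceptable contracts at $P$, then $\mathcal S(P^*)$ is exactly the set of allocations that stable $K$-NOM mechanisms select at $P$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Sufficiency follows from Theorem \ref{thm:all}. For necessity we use the example of \citet{apr25b}. Let $i$ know a counterpart $j$, let the two list $m$ common contracts in opposite orders, and let everybody else be absent. Under $\phi^q$, neither gets its first choice. Agent $i$ secures its first choice by listing nothing else.

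(ii) By Theorem \ref{thm:main} and Lemmas \ref{lem:trunc}(i) and \ref{lem:exist}, $\mathcal S(P^*)=\mathcal S^*(P)\neq\emptyset$. By Lemma \ref{lem:unit}, every selection from these sets is $K$-NOM. If every agent has two acceptable contracts, nobody is settled. Then $P$ is quiet for $i$ only if $K_i=N$, in which case $b_i(P)=g_i(P)$. So all claims equal the guarantees, and Lemma \ref{lem:unit} shows that every stable $K$-NOM mechanism meets them.
\end{proof}

\begin{remark}
In one-to-one markets, private outside options are enough for the worst-case requirement alone. Suppose that everybody knows how everybody else ranks contracts, but not where any other agent ranks $\emptyset$. Redefine $I_i(P)$ accordingly, and put $t_i=g_i$. A truncation by $j\neq i$ keeps the profile in $I_i(P)$, so the last argument of Case 1 in Lemma \ref{lem:pair} applies to every pair. The proofs of Lemma \ref{lem:exist} and of the worst-case part of Lemma \ref{lem:unit} are unchanged. Hence there is a stable mechanism under which no agent on either side can improve its worst case by misreporting.
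\end{remark}

\citet{apr25b} interpret their theorem as a trade-off between equity and resistance to manipulation. Their information pattern, with hospitals that know only themselves, contains none of our obstructions. Corollary \ref{cor:quantile}(ii) therefore applies to it, and shows that any quantile can be used once the claims are honored. Theorem \ref{thm:main} also places the classical results in one statement. With $K_i=N$ for all $i$, obstruction (B) is the theorem of \citet{roth82}. With fully informed large hospitals, (C) is the impossibility of \citet{roth85} on our domain. With fully informed unit doctors and uninformed hospitals there is no obstruction, and we recover the existence of a stable mechanism that is strategy-proof for doctors \citep{df81,roth82,hm05}.

Public quotas matter as well. \citet{ampr26} show that, in many-to-many markets without such quotas, doctors who know only the hospitals cannot obviously manipulate the doctor-proposing DA when they sign at most one contract with each hospital. By (C), no stable mechanism has this property for all hospital preferences if there are at least two doctors, each with a public quota of two, at least three hospitals, and one flexible pair. On the other hand, the positive results of \citet{apr25a} and \citet{ampr26} do not need the law of aggregate demand, which our proofs use throughout. We leave open the characterization without that law, and the exact existence condition when both sides contain unit and large agents.

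\end{document}
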